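# Discriminant-based Learning with a Margin is Equivalent to Mistake-bound Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Goldberg's model of PAC learning via discriminant functions, each label class is converted into a real-valued function by a learner that never sees the other class. A new point receives the label whose function is larger. Goldberg asked how this model compares with ordinary PAC learning, and gave an algorithm for linear separators in two dimensions.

We answer the question for linear separation with a margin in every Banach space, under arbitrary distributions. Learning via discriminant functions is possible at all margins if and only if mistake-bound learning is. In that case polynomially many examples suffice at each margin. Otherwise no finite number suffices, even at a constant margin and error rate, although ordinary PAC learning may be easy. Quantitatively, at small error rates the logarithm of the sample size lies between roughly the square root and the first power of a dual Littlestone dimension, and both extremes occur. For Hilbert space we give a dimension-free kernel algorithm that runs in polynomial time at each fixed margin $\gamma$. For $\epsilon\le\gamma^4$ it uses $(1/\epsilon)^{O(1/\gamma^2)}$ examples, and we show that this exponent is optimal up to a constant factor.

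**Keywords:** Computational learning theory, Discriminant functions, Margins, Online learning

## 1 Introduction

This paper determines when large-margin classification can be carried out one class at a time. After describing the model we give two algorithms and two lower bounds, and then combine them into a characterization.

### 1.1 Background and Motivation

Modelling each class separately has practical attractions. The classes can be trained in different places, and a new class can be added without revisiting old data. Goldberg [10, 11] formalized this practice as a restriction of PAC learning. He showed that parity functions, unions of intervals and halfplanes remain learnable under it. He left open its relationship with unrestricted learning, as well as the case of linear separators in higher dimensions.

The natural point of comparison is the support vector machine. If two classes in the unit ball of a Hilbert space are separated with margin $\gamma$, then a learner that sees both needs only $\mathrm{poly}(1/\gamma,1/\epsilon)$ examples, whatever the dimension. It is not evident that two separate learners have any dimension-free guarantee. They cannot estimate their distributions, and a new point may be far from every example of its own class. Nor can either learner locate the separating hyperplane.

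We show that a dimension-free guarantee nevertheless exists. The learners need only agree on a scale for measuring how small a region is, such that removing one class from a region makes it smaller. Such a scale exists exactly when the classifiers can be learned online.

### 1.2 Formal Definition of the Learning Framework

Let $X$ be a domain and $\mathcal F$ a class of functions $X\to[-1,1]$ with $0\in\mathcal F=-\mathcal F$. A *test* is a function $g=w-s$ with $w\in\mathcal F$ and $s\in[-1,1]$. Two sets are *$\gamma$-separated* if some test is at least $\gamma$ on one and at most $-\gamma$ on the other. The same term applies to two distributions if these inequalities hold almost surely.

When we speak of learning *in a normed space* $E\neq\{0\}$, we mean that $X$ is its unit ball and $\mathcal F$ is the unit ball of its dual $E^*$.

**Definition 1** (after [11]) *Let $\mathcal A$ be a possibly randomized rule that maps $m\ge1$ unlabeled points to a function $X\to\mathbb R$. Run it independently on samples from $D_0$ and $D_1$, obtaining $f_0$ and $f_1$. The error on class $\ell$ is*
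$$\Pr_{x\sim D_\ell}\big(f_\ell(x)\le f_{1-\ell}(x)\big).$$
*Let $m(\gamma,\epsilon)$ be the least $m$ for which some $\mathcal A$ has the following property: for all $\gamma$-separated $D_0,D_1$, with probability at least $1-\epsilon$ both errors are at most $\epsilon$. If there is no such $m$, put $m(\gamma,\epsilon)=\infty$.*

Using one parameter for both error and uncertainty does not affect polynomial learnability. The lower bounds will use only that the expected error on each class is at most $2\epsilon$.

Our bounds are expressed in terms of the following rank.

**Definition 2** *Fix $N\ge2$ and $\gamma>0$. The empty set has rank $-1$, and every other subset of $X$ has rank at least $0$. For $r\ge0$, a set $A$ has rank at least $r+1$ if it contains sets $A_1,\dots,A_N$ of rank at least $r$ such that, for each $i<N$, $A_i$ is $\gamma$-separated from $A_{i+1}\cup\dots\cup A_N$. Write $\mathrm{rk}_{N,\gamma}(A)$ for the rank, and put $d(\gamma)=\mathrm{rk}_{2,\gamma}(X)$.*

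Rank is monotone under inclusion, and does not increase with $N$ or $\gamma$. Unfolding the definition, $d(\gamma)\ge d$ means that there are points $y(\sigma)$ for $\sigma\in\{\pm1\}^d$, and tests indexed by shorter strings, such that
$$\sigma_t\,g_{\sigma_1\cdots\sigma_{t-1}}(y(\sigma))\ge\gamma\qquad(1\le t\le d).\tag{1}$$
This is a Littlestone tree [17, 21] with the roles of points and classifiers exchanged. We therefore call $d(\gamma)$ the *dual Littlestone dimension at margin $\gamma$*.

**Notation.** Unless stated otherwise, $0<\gamma,\epsilon\le\frac12$. The letters $c,C$ denote positive absolute constants whose values may change. The fat-shattering dimension $\mathrm{fat}(\eta)$ is the largest number of points $x_i$ that admit levels $s_i$ with the following property: for every sign vector $\sigma$, some $w\in\mathcal F$ has $\sigma_i(w(x_i)-s_i)\ge\eta$ for all $i$. We make the usual measurability assumptions. All lower bounds use finitely supported distributions.

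### 1.3 Related Work

The closest work is Goldberg's [10, 11]. His planar algorithm already gives higher scores to smaller regions, with area as the measure of size. Comparisons of generative and discriminative methods such as [19, 24] concern particular estimators, whereas our lower bounds apply to all rules. Learning from positive examples alone [8, 16] is a related but different task, since there the learner must draw the boundary by itself.

Ordinary margin learning in Banach spaces is governed by Rademacher type [13], and online linear learning by martingale type [22]. We rely on James's theory of super-reflexive spaces [14, 20]. The link between that theory and mistake bounds is known, and our contribution is the link with Definition 1.

Our characterization resembles the equivalence between private and online learning [3], from which we borrow the use of Ramsey's theorem to make a learner order-invariant. Refining a set until its rank stabilizes is an idea from [18, 9]. The sequences in Definition 2 are modelled on convexified packings [6]. Our Hilbert space algorithm describes data by balls, as in [23], and uses a version of the core-set argument of [7].

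### 1.4 Summary of Results

Section 2 gives a learning rule for any class of finite rank and finite fat-shattering dimension. It also gives a polynomial-time algorithm for Hilbert space (Theorem 1). Section 3 gives two lower bounds, one quantitative and one that excludes every finite sample size.

Section 4 draws the conclusions. In every normed space,
$$c\exp\Big(c\min\big\{1/\epsilon,\ \gamma\sqrt{d(8\gamma)}\big\}\Big)\ \le\ m(\gamma,\epsilon)\ \le\ \Big(\frac{d(\gamma/2)}{\gamma\epsilon}\Big)^{C\,d(\gamma/2)}\tag{2}$$
(Theorem 2). Our main result, Theorem 3, is the equivalence with mistake-bound learning. Theorem 4 finds the optimal exponent of $1/\epsilon$ up to constant factors: it is $\gamma^{-2}$ in Hilbert space and $\gamma^{-\max(p,2)}$ in $\ell_p$. It also gives nearly matching bounds in finite-dimensional Euclidean space. Corollary 1 is a version of the equivalence for ordinary concept classes.

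## 2 Learning via Discriminant Functions when the Rank is Finite

Both algorithms construct sets $U_0,\dots,U_L$ and output
$$f(x)=\max\{j: x\in U_j\},\qquad\text{where }U_{-1}=X.\tag{3}$$
The set $U_j$ is a union of *cells*. As $j$ grows, the cells become smaller and more of them are allowed. We arrange that the part of a level-$j$ cell occupied by the opposite class is small enough to be covered at level $j+1$. The opposite learner has a much larger budget at that level, so it covers nearly all of these parts without knowing where they are.

By symmetry we only analyse the error on class 1. Let $U_j$ and $U'_j$ be the sets built from $D_0$ and $D_1$ respectively, and put $U'_{L+1}=\emptyset$. If $f_1(x)\le f_0(x)=j$ then $x\in U_j\setminus U'_{j+1}$. Hence
$$\Pr_{x\sim D_1}\big(f_1(x)\le f_0(x)\big)\le\sum_{j=-1}^{L}D_1(U_j\setminus U'_{j+1}).\tag{4}$$
Throughout this section $g^*$ is a test with $g^*\ge\gamma$ on $D_0$ and $g^*\le-\gamma$ on $D_1$, and
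$$\alpha=\frac{\epsilon}{3(L+1)}.$$
Samples are counted with multiplicity.

### 2.1 General Function Classes

Fix $N\ge2$ and put
$$L=\mathrm{rk}_{N,\gamma/2}(X),\qquad\eta=\frac{\gamma}{2(L+1)},\qquad t_j=\gamma-j\eta .$$
Thus $t_{L+1}=\gamma/2$. For a finite set $\Gamma$ of tests, write
$$[\Gamma]_t=\{x\in X: g(x)\ge t\text{ for all }g\in\Gamma\},\qquad r(\Gamma)=\mathrm{rk}_{N,\gamma/2}\big([\Gamma]_{\gamma/2}\big).$$
Call $\Gamma$ a *$j$-candidate* if $|\Gamma|\le jN$ and $r(\Gamma)\le L-j$. The empty set of tests is a $0$-candidate.

> *Input: an unlabeled sample $S$ of size $m$.*
>
> 1. For $j=0,\dots,L$, set $T_j=S$ and $U_j=\emptyset$. While some $j$-candidate $\Gamma$ has $|T_j\cap[\Gamma]_{t_j}|>\alpha^{j+1}m$:
>
>    (a) Remove the points of $[\Gamma]_{t_j}$ from $T_j$.
>
>    (b) While some test $g$ has $g\ge\gamma$ on all of $S$ and $r(\Gamma\cup\{-g\})\ge L-j$, add $g$ to $\Gamma$.
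>
>    (c) Add the cell $[\Gamma]_{t_{j+1}}$ to $U_j$.
>
> 2. Output the function (3).

Figure 1: Discriminant functions for a class of finite rank

**Proposition 1** *If $L$ and $v=1+\mathrm{fat}(\eta/16)$ are finite, then*
$$m(\gamma,\epsilon)\le(Nv/\gamma)^{C}\big((L+2)/\epsilon\big)^{C(L+1)}.$$

***Proof.*** We use the rule of Figure 1. At level $j$ it selects fewer than $\alpha^{-(j+1)}$ cells.

We first show that Step 1(b) adds at most $N-1$ tests. Suppose that it adds $g_1,\dots,g_N$ to a candidate $\Gamma$, and let
$$A_i=[\Gamma\cup\{g_1,\dots,g_{i-1},-g_i\}]_{\gamma/2}.$$
Each $A_i$ has rank at least $L-j$. The test $g_i$ is at most $-\gamma/2$ on $A_i$ and at least $\gamma/2$ on all later sets. Thus $r(\Gamma)\ge L-j+1$, contrary to the definition of a candidate.

Now consider a level-$j$ cell $[\Gamma]_{t_{j+1}}$ of learner 0, and put $\Gamma^*=\Gamma\cup\{-g^*\}$. Step 1(b) has terminated, and $g^*\ge\gamma$ on that learner's sample. Therefore
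$$r(\Gamma^*)\le L-j-1,\qquad|\Gamma^*|\le(j+1)N.$$
Moreover, $D_1$-almost every point of the cell lies in $[\Gamma^*]_{t_{j+1}}$.

If $j=L$, this last set is empty, so $D_1(U_L)=0$. If $0\le j<L$, then $\Gamma^*$ is a $(j+1)$-candidate. Hence the cell contains at most $\alpha^{j+2}m$ points of the final set $T'_{j+1}$ of learner 1. Summing over the cells gives
$$|T'_{j+1}\cap U_j|\le\alpha m.\tag{5}$$
This also holds for $j=-1$, because $\emptyset$ is a $0$-candidate.

It remains to pass from the sample to the distribution. Let $\mathcal N(\eta,\Phi,n)$ be the largest $\eta$-covering number, in the maximum norm, of a class $\Phi$ restricted to $n$ points. We use two standard facts.

- [5, Theorem 10.1] For fixed $t$, with probability at least $1-2\mathcal N(\eta/2,\Phi,2m)e^{-\alpha^2m/8}$, every $\phi\in\Phi$ satisfies $\Pr(\phi<t-\eta)\le\widehat{\Pr}(\phi<t)+\alpha$. Here $\widehat\Pr$ is the empirical frequency in a sample of size $m$.
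- [2], [5, Theorem 12.8] $\log\mathcal N(\eta/4,\mathcal F,2m)\le Cv\log^2(m/\eta)$.

Condition on the sample of learner 0, and fix $-1\le j<L$. Let $\Phi$ consist of the functions that equal $1$ outside $U_j$ and have the form
$$\max_{a\le M_1}\ \min_{b\le M_2}\ g_{ab}$$
on $U_j$, where the $g_{ab}$ are tests, $M_1=\lceil\alpha^{-(L+1)}\rceil$ and $M_2=(L+1)N$. Maxima and minima are 1-Lipschitz in the maximum norm. Covering each test separately, and discretizing its threshold, gives
$$\log\mathcal N(\eta/2,\Phi,2m)\le CM_1M_2\,v\log^2(m/\eta).$$

The level-$(j+1)$ cells of learner 1 define a member $\phi$ of $\Phi$, after padding with the constant tests $\pm1$. It satisfies $\{\phi<t_{j+2}\}=U_j\setminus U'_{j+1}$. Every sample point removed from $T'_{j+1}$ has $\phi\ge t_{j+1}$, since the tests added in Step 1(b) are at least $\gamma$ on the whole sample. So (5) gives $\widehat\Pr(\phi<t_{j+1})\le\alpha$.

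For a sample size within the stated bound, it follows that $D_1(U_j\setminus U'_{j+1})\le2\alpha$ except with probability $\epsilon/(2L+2)$. A union bound over $j$ and the two classes, together with (4), completes the proof. □

In a normed space the rank also controls the fat-shattering dimension. The last step of the next proof is the classical submultiplicativity argument for signed sums.

**Lemma 1** *In a normed space with $d_0=d(1/3)<\infty$, we have $\mathrm{fat}(\eta)\le(2/\eta)^{C(d_0+1)}$ for $0<\eta\le1$.*

***Proof.*** Let $q=8^{d_0+1}$. We claim that any $q$ points of $X$ include a nonempty subfamily $T$ that can be signed so that $\|\sum_{x\in T}\pm x\|\le|T|/2$.

Suppose not. Take any subfamily of size $8t$ and give it equally many plus and minus signs. Some $w\in\mathcal F$ has $\sum\pm w(x)>4t$. Let $a$ and $a'$ be the $t$-th smallest and $t$-th largest values of $w$ on the subfamily. Since the signs are balanced,
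$$\sum\big|w(x)-\tfrac12(a+a')\big|>4t.$$
The $t$ smallest and $t$ largest values together contribute at most $2t$. The others contribute at most $3t(a'-a)$. So $a'-a>2/3$, and the subfamily contains two $\frac13$-separated subfamilies of size $t$. By induction, every subfamily of size $8^r$ has $\mathrm{rk}_{2,1/3}\ge r$. For $r=d_0+1$ this is a contradiction.

Given $n_0=4q$ points, remove such subfamilies until fewer than $q$ points remain. This yields a signed sum of all the points with norm at most $n_0/2+q=3n_0/4$. By grouping and rescaling, any $n_0^h$ points have a signed sum of norm at most $(3/4)^hn_0^h$.

On the other hand, if $n$ points are $\eta$-shattered, every signed sum has norm at least $\eta n$. To see this, apply half the difference of the functionals that realize a sign vector and its negative. Thus $\mathrm{fat}(\eta)<n_0^h$ whenever $(3/4)^h<\eta$. □

### 2.2 Hilbert Space in Polynomial Time

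In Hilbert space the cells can be balls, and the radius can take the place of the rank. Put
$$L=\lfloor1/(2\gamma^2)\rfloor,\qquad R_j=1+2\gamma^2-2\gamma^2j,$$
and choose an integer $k=O(\gamma^{-2}\log(1/\gamma))$ with $k\gamma^2>1+\log(k+1)$.

> *Input: an unlabeled sample $S$ of size $m$.*
>
> 1. Let $Z$ be the set of averages of at most $k$ points of $S$, with repetition allowed.
> 2. For $j=0,\dots,L$, start with $U_j=\emptyset$. While some ball with centre in $Z$ and squared radius $R_j$ contains more than $\alpha^{j+1}m$ points of $S\setminus U_j$, add it to $U_j$.
> 3. Output the function (3).

Figure 2: Discriminant functions in Hilbert space

**Lemma 2** *Let $T$ be a nonempty finite subset of a ball of squared radius $R\le1$. Then $T$ lies in a ball of squared radius $R+2\gamma^2$ centred at an average of at most $k$ points of $T$.*

***Proof.*** Translate so that the given ball is centred at $0$, and choose any $x_1\in T$. Let $u_t=x_1+\dots+x_t$. If $u_t/t$ is not a suitable centre, choose $x_{t+1}\in T$ with $\|x_{t+1}-u_t/t\|^2>R+2\gamma^2$. Expanding gives
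$$2\langle x_{t+1},u_t\rangle<\|u_t\|^2/t-2\gamma^2t.$$
Hence $a_t=\|u_t\|^2/t$ satisfies $a_1\le1$ and $a_{t+1}\le a_t+\frac1{t+1}-\gamma^2$. If the first $k$ centres all failed, we would have $a_{k+1}\le1+\log(k+1)-k\gamma^2<0$. □

**Theorem 1** *In any Hilbert space, the algorithm of Figure 2 meets Definition 1 with $m=(1/(\gamma\epsilon))^{O(1/\gamma^2)}$. It accesses the data only through inner products, and uses $m^{k+O(1)}$ arithmetic operations.*

**Comment.** Each class is processed once, without reference to any other. The theorem therefore applies to $K$ classes that are pairwise $\gamma$-separated, on replacing $\epsilon$ by $\epsilon/K^2$.

***Proof.*** The running time follows by enumerating $Z$. By Lemma 2, when level $j$ is complete, no ball of squared radius $R_j-2\gamma^2$ contains more than $\alpha^{j+1}m$ uncovered sample points, whatever its centre.

Let $w$ be the linear part of $g^*$, and let $z$ be the centre of a level-$j$ ball of learner 0. Since $z$ is an average of points of class 0, $g^*(z)\ge\gamma$. So if $x$ is in the ball and $g^*(x)\le-\gamma$, then $\langle w,x-z\rangle\le-2\gamma$ and
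$$\|x-(z-2\gamma w)\|^2\le R_j-8\gamma^2+4\gamma^2=R_j-4\gamma^2.$$
As $R_L<4\gamma^2$, we get $D_1(U_L)=0$.

For $0\le j<L$ we have $R_j-4\gamma^2=R_{j+1}-2\gamma^2$. Each of the fewer than $\alpha^{-(j+1)}$ balls of $U_j$ therefore contains at most $\alpha^{j+2}m$ examples of class 1 outside $U'_{j+1}$. Hence at most $\alpha m$ such examples lie in $U_j\setminus U'_{j+1}$. The same holds for $j=-1$, because $X$ has squared radius $R_0-2\gamma^2$.

Condition on the sample of learner 0. The set $U'_{j+1}$ is determined by a sequence of $\kappa=k\lceil\alpha^{-(L+1)}\rceil$ symbols, each a sample index or a blank. Take $m\ge2\kappa$. For a fixed sequence, the examples that it does not index are independent of the set that it defines. If $D_1(U_j\setminus U'_{j+1})>3\alpha$, then by Hoeffding's inequality the probability that at most $\alpha m$ of them fall in this set is at most $e^{-\alpha^2m}$.

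By (4) and a union bound, it suffices that
$$2(L+1)(m+1)^\kappa e^{-\alpha^2m}\le\epsilon,$$
which holds for an $m$ of the stated size. □

## 3 Lower Bounds for Learning via Discriminant Functions

Both lower bounds follow a single point $x$ through a sequence of distributions. Each consecutive pair looks like a legitimate learning problem in which $x$ belongs to the later class. The score of $x$ should therefore increase at every step. We arrange for the sequence to end where it began, either exactly or up to a symmetry.

### 3.1 A Quantitative Bound

**Definition 3** *An $(L,\beta,\zeta)$-cascade in a normed space consists of a finite alphabet $\Xi$, points $y(\xi)\in X$ for $\xi\in\Xi^L$, and affine functions $G_\sigma$ for strings $\sigma$ of lengths $1,\dots,L$. The linear part of each $G_\sigma$ has norm at most 1, and:*

1. *$G_\sigma(y(\xi))\ge\beta$ whenever $\sigma$ is a prefix of $\xi$.*
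2. *For every $\sigma$ of length less than $L$ and every $\xi\in\Xi^L$, a uniformly random letter $a$ satisfies $\Pr\big(|G_{\sigma a}(y(\xi))|>\beta/8\big)\le\zeta$.*

**Proposition 2** *Suppose there is an $(L,\beta,\zeta)$-cascade with $L\ge2$ even. Let $b\ge2$ be an integer and let $\epsilon\le1/(16bL)$. Then*
$$m(\beta/8,\epsilon)\ge\min\Big\{\tfrac12b^{L/2},\ \frac1{32L\zeta}\Big\}.$$
*This remains true if the two learners know their labels and share random bits.*

***Proof.*** Suppose that a learner succeeds with $m<\frac12b^{L/2}$ examples. Write $z(\xi,\xi')=\frac12(y(\xi)+y(\xi'))$. Draw independent uniform strings $\xi,\lambda_1,\dots,\lambda_{b^L}\in\Xi^L$, and put $x=z(\xi,\lambda_1)$.

For $0\le i\le L$, let $\Lambda_i$ be the multiset $\{\lambda_1,\dots,\lambda_{b^i}\}$. Let $P_i$ be the law of $z(u,u')$, where $u$ is uniform among the strings that share their first $i$ letters with $\xi$, and $u'$ is independently uniform on $\Lambda_i$. As $i$ grows, the first summand concentrates and the second spreads out.

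Draw independent samples $S_i$ of size $m$ from the $P_i$. Let $F_i$ be the score assigned to $x$ by the learner with sample $S_i$ and label $i\bmod2$. All these runs use the same shared random bits.

*The two ends are symmetric.* The sample $S_L$ uses $m$ random indices in $\{1,\dots,b^L\}$. With probability at least $1-m^2/b^L\ge\frac12$, they are distinct and different from 1. Conditional on this event,
$$x=z(\xi,\lambda_1),\qquad S_0=\big(z(u_t,\lambda_1)\big)_{t\le m},\qquad S_L=\big(z(\xi,u'_t)\big)_{t\le m},$$
where all the strings shown are independent and uniform. Exchanging $\xi$ with $\lambda_1$ and each $u_t$ with $u'_t$ fixes $x$ and exchanges the two samples. These samples carry the same label, since $L$ is even. Thus $\Pr(F_L\le F_0)\ge\frac14$, and so for some $i\in\{1,\dots,L\}$,
$$\Pr(F_i\le F_{i-1})\ge\frac1{4L}.\tag{6}$$

*Step $i$ is nearly a legitimate instance.* Let $G=G_{\xi_1\cdots\xi_i}$. Let $\mathcal E$ be the event that $G\le\beta/8$ on $S_{i-1}$ and $G\ge3\beta/8$ on $S_i\cup\{x\}$.

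Given $\xi_1,\dots,\xi_{i-1}$, both strings underlying a point of $S_{i-1}$ are independent of $\xi_i$. By property 2, that point violates its condition with probability at most $2\zeta$. For a point of $S_i\cup\{x\}$, the first string $u$ has $G(y(u))\ge\beta$ by property 1, and the second string is independent of $\xi$. That point violates its condition with probability at most $\zeta$. Hence $\mathcal E$ fails with probability at most $4m\zeta$.

Now condition on $\xi_1,\dots,\xi_i$ and on the multisets $\Lambda_{i-1}$ and $\Lambda_i$. This fixes $P_{i-1}$, $P_i$ and $G$, and makes $S_{i-1}$, $S_i$ and $x$ independent. The rest of $\xi$ is uniform, and $\lambda_1$ is uniform on $\Lambda_{i-1}$. The law of $x$ is therefore at most $bP_i$, as a measure.

Let $D$ be $P_{i-1}$ conditioned on $G\le\beta/8$, and let $D'$ be $P_i$ conditioned on $G\ge3\beta/8$. (If either condition has probability zero, so does $\mathcal E$.) The test $G-\beta/4$ shows that $D$ and $D'$ are $\beta/8$-separated. The law of $(S_{i-1},S_i,x)$, restricted to $\mathcal E$, is at most $b\cdot D^m\times D'^m\times D'$. The learner's guarantee now gives
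$$\Pr(F_i\le F_{i-1}\text{ and }\mathcal E)\le2b\epsilon\le\frac1{8L}.$$
With (6), this implies $4m\zeta\ge1/(8L)$. □

### 3.2 Excluding Every Finite Sample Size

Write $[n]=\{1,\dots,n\}$. A *strip* in $[n]^2$ is a set $I\times[n]$ or $[n]\times I$, where $I$ is an interval.

**Proposition 3** *For every $m$ there is an $n$ with the following property. For any rule $\mathcal A$ that uses $m$ examples from $[n]^2$, there are two distributions, one inside a strip and one outside it, for which the expected error on some class exceeds $1/50$.*

***Proof.*** Let $M=16m$. A *state* is a triple $(A,B,x)$, where $A=\{a_1<\dots<a_M\}$, $B=\{b_1<\dots<b_M\}$ and $x\in A\times B$.

For $r,r',s\in[M]$ and $\tau\in\{\pm1\}^M$, a *move of type $H(r,r',s,\tau)$* goes from $(A,B,x)$ to $(A',B',x)$, where:

- $x=(a_r,b_s)=(a'_{r'},b'_s)$;
- no element of $A\setminus\{a_r\}$ lies in $[a'_1,a'_M]$;
- $b'_j-b_j$ has sign $\tau_j$ for $j\ne s$, and $\max(b_j,b'_j)<\min(b_{j+1},b'_{j+1})$ for $j<M$.

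The type determines the relative order of all the coordinates on each axis. Moves of type $V(s,s',r,\tau)$ are defined by exchanging the axes.

*Four types suffice to make a cycle.* We claim that for any $r,r',s,s',\tau$ there is a closed sequence of states with real coordinates that uses only the types
$$H(r,r',s,\tau),\quad H(r',r,s,-\tau),\quad V(s,s',r,\tau),\quad V(s',s,r,-\tau).\tag{7}$$
Keep $x=(0,0)$. Write $A'\sqsubset A$ if every element of $A'$ is smaller in absolute value than every nonzero element of $A$. Choose $A^*\sqsubset A$, each with $0$ in position $r$, and $B\sqsubset B^*$, each with $0$ in position $s$.

Interpolate linearly between the increasing tuples $B$ and $B^*$. Along this path, consecutive entries stay at least $4\rho$ apart for some $\rho>0$. Divide the path into $h$ steps, each changing every entry by less than $\rho$. Replace each step by two: first add $\rho\tau_j$ to entry $j$ for all $j\neq s$, and then go to the endpoint of the step. These two changes satisfy the third condition above with $\tau$ and $-\tau$ respectively.

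On the first axis, choose a chain $A=A^0\sqsupset A^1\sqsupset\dots\sqsupset A^{2h}=A^*$ in which the position of $0$ alternates between $r$ and $r'$. Such a chain exists because the reals are densely ordered. We obtain $2h$ moves of the first two types, leading from $(A,B,x)$ to $(A^*,B^*,x)$. Since $B\sqsubset B^*$, the same construction with the axes exchanged leads back. This proves the claim.

There are finitely many choices of parameters. So we can fix $K\ge2M$, depending only on $M$, such that each of these cycles uses at most $K$ coordinates on each axis.

*Making the learner order-invariant.* For a state in $[n]^2$, let $\psi(A,B,x)$ be a median of $f(x)$ when $\mathcal A$ is run on the uniform distribution on $A\times B$. Colour each pair $(U,W)$ of $2M$-subsets of $[n]$ by the outcomes of all comparisons of $\psi$ between states inside $U\times W$, naming coordinates by their positions. The number of colours depends only on $M$.

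By the product Ramsey theorem [12], for large $n$ there are sets $I,J\subseteq[n]$ of size $K+2M$ such that all pairs $U\subseteq I$, $W\subseteq J$ have the same colour. Remove the top $2M$ elements of $I$ and $J$, and use them only to pad smaller sets to size $2M$. For moves inside $I\times J$, whether $\psi$ strictly increases now depends only on the type. Call a type *good* if it does.

*Most types are good.* Suppose that the expected errors never exceed $1/50$. Fix $r$ and $\tau$. Choose disjoint $M$-sets $\tilde A,A'\subseteq I$ such that all of $A'$ lies above $\tilde a_r$ and below the later elements of $\tilde A$. Choose disjoint $M$-sets $\tilde B,B'\subseteq J$ that interlace as in the third condition, with sign $\tau_j$ for every $j$. The uniform distributions on $\tilde A\times\tilde B$ and $A'\times B'$ are separated by a strip.

Consider $x=(a'_{r'},b'_s)$. Obtain $A$ from $\tilde A$ by replacing $\tilde a_r$ with $a'_{r'}$, and $B$ from $\tilde B$ by replacing $\tilde b_s$ with $b'_s$. Then $(A,B,x)\to(A',B',x)$ has type $H(r,r',s,\tau)$.

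If this type is not good, then by independence and the definition of a median, with probability at least $\frac14$ the run on $A'\times B'$ scores $x$ no higher than the run on $A\times B$. Samples from $A\times B$ and from $\tilde A\times\tilde B$ differ in total variation by at most $2m/M=\frac18$. So in the instance just constructed, $x$ is misclassified with probability at least $\frac18$.

Averaging over $x\in A'\times B'$ shows that at most a fraction $8/50$ of the pairs $(r',s)$ give a type that is not good. The same holds for vertical types. Since $4\cdot8/50<1$, some choice of parameters makes all four types in (7) good. Embed the corresponding cycle in $I\times J$, preserving the order on each axis. Then $\psi$ strictly increases around a closed cycle, which is impossible. □

## 4 Relating the Model to the Mistake-bound Setting

### 4.1 General Normed Spaces

**Theorem 2** *The bounds (2) hold in every normed space.*

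***Proof.*** For the upper bound, apply Proposition 1 with $N=2$. Bound $v$ by Lemma 1, noting that $d(1/3)\le d(\gamma/2)$ and $d(\gamma/2)\ge1$.

For the lower bound put $\beta=8\gamma$. Let $L$ be the largest even integer not exceeding $\min\{1/(32\epsilon),\ \beta\sqrt{d(\beta)}\}$. We may assume $L\ge2$, which forces $\beta\le1$. Put $k=\lfloor L/\beta^2\rfloor$, so that $kL\le d(\beta)$ and $k\beta^2\ge L/2$.

Take a tree as in (1), of depth $kL$ and margin $\beta$. Read its sign strings as words of length $L$ over $\Xi=\{\pm1\}^k$. For a word $\sigma$ of $i$ letters, consisting of the signs $\sigma_1,\dots,\sigma_{ik}$, define
$$G_\sigma=\frac1k\sum_{t=(i-1)k+1}^{ik}\sigma_t\,g_{\sigma_1\cdots\sigma_{t-1}}.$$
Property 1 of a cascade follows from (1). At any fixed point of $X$, when the last letter is random, the summands are martingale differences bounded by 2. Azuma's inequality gives property 2 with
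$$\zeta=2e^{-k\beta^2/512}\le2e^{-L/1024}.$$
Proposition 2 with $b=2$ now gives $m(\gamma,\epsilon)\ge ce^{cL}$. □

A Banach space is *super-reflexive* if it has an equivalent uniformly convex norm. A *$\delta$-tree* is a finite complete binary tree of vectors in which each internal node is the midpoint of its children, and siblings are at least $\delta$ apart. We use the following results of James and Enflo (see [14, 20]).

- If $E$ is super-reflexive, then so is $E^*\oplus\mathbb R$, and for each $\delta>0$ the $\delta$-trees in a bounded subset of $E$ have bounded depth.
- If $E$ is not super-reflexive, then for every $n$ there are $x_1,\dots,x_n$ in the unit ball of $E$ and $w_1,\dots,w_n$ in the unit ball of $E^*$ with
$$w_i(x_j)=\tfrac12\ \text{ for }i\le j,\qquad w_i(x_j)=0\ \text{ for }i>j.\tag{8}$$

**Theorem 3** *For a Banach space $E$, the following are equivalent.*

(a) *For every $\gamma$, $m(\gamma,\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

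(b) *$m(1/16,\,1/100)$ is finite.*

(c) *For every $\gamma$, some online algorithm has a finite mistake bound over all labeled sequences in $X$ whose two classes are $\gamma$-separated.*

(d) *$E$ is super-reflexive.*

**Comment.** James [15] constructed a non-reflexive space of Rademacher type 2. There $\mathrm{fat}(\gamma)=O(\gamma^{-2})$ [13], so ordinary PAC learning needs only $\mathrm{poly}(1/\gamma,1/\epsilon)$ examples, as in Hilbert space. By the theorem, no number of examples suffices for learning via discriminant functions in that space.

***Proof.*** (d)⇒(a). In a tree satisfying (1), label each node by the average of the points $y(\sigma)$ below it. The test at a node shows that the labels of its children are at least $2\gamma$ apart. We obtain a $2\gamma$-tree in $X$. So $d(\gamma)$ is finite for every $\gamma$, and Theorem 2 applies.

(a)⇒(b) is immediate.

(b)⇒(d). Suppose that $E$ is not super-reflexive. Take a system (8) of length $2n$, and put $w_{2n+1}=0$. Map $(a,b)\in[n]^2$ to $\frac12(x_a+x_{n+b})$. For each strip, a functional of the form $\frac12(w_i-w_{i'})$ equals $\frac18$ on the image of the strip and $0$ on the image of its complement. The two images are therefore $\frac1{16}$-separated. A learner as in (b) would contradict Proposition 3 for large $n$.

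(c)⇔(d) is known, and we recall the argument. A finite mistake bound is equivalent to a bound on the depth of Littlestone trees, for partial classifiers as well as total ones [17, 4]. Such a tree has points at its internal nodes and tests at its leaves. Averaging the tests produces a $2\gamma$-tree in a bounded subset of $E^*\oplus\mathbb R$, normed by $\|w\|+|s|$. So (d) implies (c). If (d) fails, then (8) gives arbitrarily many thresholds with margin $\frac14$, and binary search forces arbitrarily many mistakes. □

### 4.2 Euclidean Space and $\ell_p$

**Theorem 4** *Write $\lambda=\log(1/\epsilon)$.*

(i) *Suppose $\gamma\le c$ and $\epsilon\le\gamma^4$. In a Hilbert space of dimension $n$, where $C\lambda\le n\le\infty$,*
$$c\min\Big\{\frac\lambda{\gamma^2},\ \sqrt{n\lambda}\Big\}\ \le\ \log m(\gamma,\epsilon)\ \le\ C\min\Big\{\frac\lambda{\gamma^2},\ \sqrt{n\lambda\log(1/\gamma)}\Big\}.$$

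(ii) *Let $1<p<\infty$ and $q=\max(p,2)$. In $\ell_p$, for $\gamma\le c$ and $\epsilon\le\gamma^{2q}$,*
$$m(\gamma,\epsilon)=(1/\epsilon)^{\Theta(\gamma^{-q})},$$
*where the implied constants depend only on $p$.*

**Comment.** Take $\gamma=n^{-1/4}$ and $\epsilon=1/n$ in (i). The perceptron algorithm solves this problem in polynomial time, while discriminant functions need $\exp(\Omega(\sqrt{n\log n}))$ examples. So the restriction of [11] is also strictly more severe than polynomial-time PAC learning, with no complexity assumption.

***Proof.*** *Upper bounds.* The averages used in the proof of Theorem 3, followed along a random path, form a martingale in $X$ whose increments have norm at least $\gamma$. In Hilbert space the increments are orthogonal, so $d(\gamma)\le\gamma^{-2}$. In $\ell_p$, every martingale $(M_t)$ satisfies
$$\sum_t\mathbb E\|M_t-M_{t-1}\|^q\le C_p\sup_t\mathbb E\|M_t\|^q$$
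(see [20]), so $d(\gamma)\le C_p\gamma^{-q}$. Theorem 2 gives the dimension-free bounds.

For the remaining bound let $L=\mathrm{rk}_{N,\gamma/2}(X)$. By induction on the rank, $X$ contains $N^L$ points at mutual distance at least $\gamma$. Comparing volumes in dimension $n$ gives
$$N^L\le(3/\gamma)^n.\tag{9}$$
In Hilbert space we also have $L\le4/\gamma^2$, and $v\le\gamma^{-C}$ by Lemma 1. Proposition 1 therefore yields
$$\log m(\gamma,\epsilon)\le C\Big(\log N+\lambda+\frac{\lambda n\log(3/\gamma)}{\log N}\Big).$$
Choose $\log N$ of order $\sqrt{n\lambda\log(1/\gamma)}$.

*Lower bounds.* In $\ell_p^{kL}$, take $\Xi=\{\pm1\}^k$ and $y(\xi)=(kL)^{-1/p}\xi$. For a word $\sigma$ of $i$ letters ending in the letter $a$, put
$$G_\sigma(x)=k^{1/p-1}\langle a,x^{(i)}\rangle,$$
where $x^{(i)}$ is the $i$-th block of $k$ coordinates. This functional has norm 1. By Hoeffding's inequality, we have an $(L,\,L^{-1/p},\,2e^{-k/128})$-cascade.

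For $p\ge2$, let $L$ be any even integer with $2\le L\le(8\gamma)^{-p}$. Put $b=\lfloor\epsilon^{-1/2}\rfloor$ and $k=\lceil200L\lambda\rceil$. Then $L^{-1/p}/8\ge\gamma$ and $16bL\epsilon\le1$. Provided that the dimension is at least $kL$, Proposition 2 gives
$$\log m(\gamma,\epsilon)\ge cL\lambda .$$
In infinite dimension, take $L$ as large as allowed. In dimension $n$, require in addition that $L\le\frac1{20}\sqrt{n/\lambda}$, which ensures $kL\le n$. This proves (i), and (ii) for $p\ge2$.

Finally, by Dvoretzky's theorem, every infinite-dimensional Banach space has subspaces of every finite dimension on which $\frac12|x|\le\|x\|\le|x|$ for a Euclidean norm $|\cdot|$. Halve the tests and extend them by the Hahn–Banach theorem. This turns Euclidean instances of margin $2\gamma$ into instances of margin $\gamma$, and covers the case $p<2$. □

**Comment.** Neither dependence on the dimension $d$ in Theorem 2 can be substantially improved. Hilbert space attains the upper bound. For the lower bound, consider $\ell_\infty^n$ with a fixed $\gamma\le\frac18$ and $\epsilon=1/n$. The coordinate functionals show that $d(8\gamma)\ge n$. On the other hand $\mathrm{fat}\le n$, so Proposition 1 and (9) give $\log m(\gamma,\epsilon)=O(\sqrt{n\log n})$.

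### 4.3 Concept Classes

For ordinary concept classes a finite mistake bound is not necessary, since unions of intervals are learnable via discriminant functions [11]. It becomes necessary once instances have two attributes. For a class $\mathcal C$ of subsets of $Z$, let $\mathcal C^{(2)}$ consist of the sets $(A\setminus B)\times Z$ and $Z\times(A\setminus B)$ with $A,B\in\mathcal C$.

**Corollary 1** *If $\mathcal C$ has a finite mistake bound, then both $\mathcal C$ and $\mathcal C^{(2)}$ are learnable via discriminant functions from $\mathrm{poly}(1/\epsilon)$ examples. Otherwise no finite sample size suffices for $\mathcal C^{(2)}$ at $\epsilon=1/100$.*

***Proof.*** A class has infinite Littlestone dimension exactly when it contains arbitrarily long systems of thresholds (Shelah's theorem; see [3]). This condition is symmetric in points and concepts. So a finite mistake bound implies that the dual Littlestone dimension is finite, and the VC dimension is finite as well. Apply Proposition 1 with $N=2$ and $\gamma=\frac12$, taking $\mathcal F$ to consist of $0$, the $\pm1$-valued indicators of the concepts, and their negatives. The same argument applies to $\mathcal C^{(2)}$, since finite mistake bounds are preserved by Boolean combinations [1] and by finite unions of classes.

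If $\mathcal C$ has no finite mistake bound, differences of its thresholds realize all intervals on arbitrarily large finite sets. Then $\mathcal C^{(2)}$ realizes all strips in $[n]^2$ for every $n$, and Proposition 3 applies. □

## 5 Conclusion and Open Problems

For linear separation with a margin, the classes can be processed independently in exactly those spaces where online learning is possible. The costs of the two tasks are very different. In Hilbert space the quantity $1/\gamma^2$, which is the mistake bound of the perceptron, becomes the exponent of the sample size.

Several questions remain. Our matching bounds for Hilbert space require $\epsilon$ to be polynomially small in $\gamma$, and we have not determined the dependence on $\gamma$ at a fixed error rate. The running time in Theorem 1 has a larger exponent than the sample size, and we do not know whether this is necessary. Outside Hilbert space, our upper bounds concern sample size only. Finally, the ranks with $N>2$ account for the difference between the two extremes of Theorem 2 in the examples we have studied. Do they determine $m(\gamma,\epsilon)$ in every normed space, up to a polynomial and a constant factor in the margin?

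## References

[1] N. Alon, A. Beimel, S. Moran and U. Stemmer. (2020). Closure Properties for Private Classification and Online Prediction. *COLT*.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. (1997). Scale-sensitive Dimensions, Uniform Convergence, and Learnability. *Journal of the ACM*, 44(4).

[3] N. Alon, M. Bun, R. Livni, M. Malliaris and S. Moran. (2022). Private and Online Learnability are Equivalent. *Journal of the ACM*, 69(4).

[4] N. Alon, S. Hanneke, R. Holzman and S. Moran. (2021). A Theory of PAC Learnability of Partial Concept Classes. *FOCS*.

[5] M. Anthony and P.L. Bartlett. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

[6] S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. (2004). On Convexified Packing and Entropy Duality. *Geometric and Functional Analysis*, 14.

[7] M. Bădoiu and K.L. Clarkson. (2003). Smaller Core-sets for Balls. *SODA*.

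[8] S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis. (2026). Surprises in Proper Positive-Only Learning. arXiv:2606.28309.

[9] B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. (2021). Sample-efficient Proper PAC Learning with Approximate Differential Privacy. *STOC*.

[10] P.W. Goldberg. (2001). When Can Two Unsupervised Learners Achieve PAC Separation? *COLT*.

[11] P.W. Goldberg. (2006). Some Discriminant-based PAC Algorithms. *Journal of Machine Learning Research*, 7, pp. 283-306.

[12] R.L. Graham, B.L. Rothschild and J.H. Spencer. (1990). *Ramsey Theory*, second edition. Wiley.

[13] L. Gurvits. (2001). A Note on a Scale-sensitive Dimension of Linear Bounded Functionals in Banach Spaces. *Theoretical Computer Science*, 261.

[14] R.C. James. (1972). Some Self-dual Properties of Normed Linear Spaces. *Annals of Mathematics Studies*, 69.

[15] R.C. James. (1978). Nonreflexive Spaces of Type 2. *Israel Journal of Mathematics*, 30.

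[16] J.H. Lee, A. Mehrotra and M. Zampetakis. (2024). Efficient Statistics With Unknown Truncation, Polynomial Time Algorithms, Beyond Gaussians. *FOCS*; arXiv:2410.01656.

[17] N. Littlestone. (1988). Learning Quickly when Irrelevant Attributes Abound: A New Linear-threshold Algorithm. *Machine Learning*, 2.

[18] M. Malliaris and S. Shelah. (2014). Regularity Lemmas for Stable Graphs. *Transactions of the AMS*, 366.

[19] A.Y. Ng and M.I. Jordan. (2001). On Discriminative vs. Generative Classifiers: A Comparison of Logistic Regression and Naive Bayes. *NIPS*.

[20] G. Pisier. (2016). *Martingales in Banach Spaces.* Cambridge University Press.

[21] A. Rakhlin, K. Sridharan and A. Tewari. (2015). Online Learning via Sequential Complexities. *Journal of Machine Learning Research*, 16.

[22] N. Srebro, K. Sridharan and A. Tewari. (2011). On the Universality of Online Mirror Descent. *NIPS*.

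[23] D.M.J. Tax and R.P.W. Duin. (2004). Support Vector Data Description. *Machine Learning*, 54.

[24] C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li and J. Zhu. (2023). Revisiting Discriminative vs. Generative Classifiers: Theory and Implications. arXiv:2302.02334.
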